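\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Convex Regression on Polyhedra with Polynomially Many Samples under Any Log-concave Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex and concave regression when the dimension $d$ is large. The covariates have an arbitrary unknown log-concave density on a polyhedron defined by $m\ge d$ linear inequalities. We prove that every nonnegative concave function on the polyhedron is within relative $L_2$ error $C/\sqrt r$ of a minimum of affine functions, each of which involves only $r$ of the inequalities. The constant $C$ is universal, and $(mr)^{O(r)}$ affine pieces suffice. It follows that a sieved least squares estimator reaches $L_2$ error $\eps$ from $(m/\eps)^{O(1/\eps^2)}$ observations with bounded noise variance. This holds for all nonnegative concave functions with mean at most one, and hence for all convex functions with values in $[0,1]$. No sparsity, smoothness, Lipschitz bound or independence of the covariates is assumed. In the worst case $m^{\Omega(1/\eps)}$ observations are necessary when $\eps$ is small and $m\ge \eps^{-2}$. The proof combines entropic smoothing with the thin-shell theorem. Our results concern approximation and sample size; we do not give a polynomial time algorithm.
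\end{abstract}

\section{Introduction}

Suppose that we observe i.i.d.\ pairs $(X_i,Y_i)$, $i=1,\ldots,n$, with
\begin{equation}\label{model}
Y_i=g(X_i)+\epsilon_i,\qquad \E[\epsilon_i\mid X_i]=0,\qquad \E[\epsilon_i^2\mid X_i]\le\sigma^2 .
\end{equation}
The covariates lie in a known polyhedron, possibly unbounded,
\begin{equation}\label{K}
K=\{x\in\R^d:\ s_1(x)\ge0,\ldots,s_m(x)\ge0\},\qquad m\ge\max\{d,2\}.
\end{equation}
The \emph{slacks} $s_i$ are affine functions, and we write $s=(s_1,\ldots,s_m)$. The unknown function $g:K\to[0,\infty)$ is concave. Production functions on the orthant are of this kind, with $m=d$. Taking $g=1-\phi$ covers convex functions $\phi:K\to[0,1]$, for instance on the cube, where $m=2d$.

\citet{MCIS} developed algorithms for the convex least squares estimator (LSE) and a method for smoothing it. They observed that with $n=100$ and $d=10$ the LSE essentially interpolates the data, and they proposed a Lipschitz constraint for samples that are small relative to the dimension. Their risk bound, however, is for fixed $d$. The same is true of the sharper theory that followed. The minimax squared error for bounded convex functions on a fixed polytope is of order $n^{-4/(d+4)}$; see \citet{GS13}, \citet{HW16} and \citet{GW17}. The LSE misses this rate for $d\ge5$ \citep{KGGS}, while other estimators attain it up to logarithms \citep{BGS15,KP22}. Such rates are uninformative until $n$ is exponential in $d$. Work on large $d$ has therefore added assumptions, such as few relevant variables \citep{XCL16}, few affine pieces \citep{GPGR22}, or Gaussian covariates together with a Lipschitz bound \citep{FMMN25}.

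We ask whether the shape constraint alone permits estimation from a sample of polynomial size. It does, for every log-concave design. Our contributions are as follows.

\medskip\noindent{\bf Sparse Approximation:} A nonnegative concave function on $K$ is an infimum of functions $a+\ip{w}{s(x)}$ with $a\ge0$ and $w\ge0$. In general the vectors $w$ have many nonzero entries. Theorem~\ref{thm:approx} shows that, under any log-concave measure, vectors with $r$ nonzero entries suffice for relative $L_2$ error $C/\sqrt r$. This bound depends on neither $d$ nor $m$. For fixed accuracy, the number of pieces is polynomial in $m$.

\medskip\noindent{\bf Estimation:} Theorem~\ref{thm:risk} treats least squares over concave functions with $\sqrt n$ pieces. If the design is log-concave and $g$ has mean at most one, its squared error is at most $C(1+\sigma)\log(m\log n)/\log n$. The estimator does not use the design distribution. The theorem extends to designs that are dominated by a multiple of a log-concave measure.

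\medskip\noindent{\bf Limits:} Proposition~\ref{prop:lower} shows that the degree of the polynomial must grow at least like $1/\eps$. Consequently, as $m\to\infty$, estimation that is consistent uniformly over these problems is possible exactly when $\log n/\log m\to\infty$. In contrast, the usual LSE needs exponentially many observations even for a constant function on the cube (Proposition~\ref{prop:lse}).

\medskip\noindent{\bf Variants:} Section~\ref{sec:var} gives a version of the approximation theorem for convex sets, and one for domains that are intersections of arbitrary closed convex sets.

\paragraph{Related Work and Context:} Theorem~\ref{thm:approx} is a nonlinear counterpart of Maurey's sparsification lemma \citep{Pisier}. Applying that lemma piece by piece does not work, because the minimum selects the worst of a very large number of sampling errors.

The closest earlier results are those of \citet{DNOS} and \citet{Nad26}. They approximate the supremum of a Gaussian process by a maximum of a dimension-free number of affine functions, with error proportional to the Gaussian width. We take from the latter paper the idea of deforming a soft maximum while recentering each piece on its own log-concave cell. Our setting differs in two ways. The measure is not Gaussian, so the Brascamp--Lieb inequality does not control the covariance of a cell. Also, the width is not bounded: its analogue $\E\ip{\nabla g(X)}{\E X-X}$ is of order $d$ for $g(x)=\min\{1,d\min_i x_i\}$ on the cube. We move the slopes within faces of the orthant, as in the walk of \citet{LM15}, and we whiten the steps by the covariance of the cell, as in \citet{Eldan}. The error is then governed by the thin-shell theorem of \citet{KL25}.

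\citet{HNW11} proved that deterministic algorithms need exponentially many function values to approximate bounded convex functions on the cube. For monotone functions, randomization is known to remove this obstacle; see \citet{Kunsch}. Maxima of nonnegative linear functions on the uniform Boolean cube were studied by \citet{FV16}.

\section{Sparse Approximation of Concave Functions}\label{sec:approx}

Throughout, $C$ and $c$ are positive universal constants whose values may change. A vector is \emph{$r$-sparse} if it has at most $r$ nonzero entries. A \emph{log-concave measure on $K$} is a probability measure $\mu$ on $\R^d$ with a log-concave density and $\mu(K)=1$. We write $\|\cdot\|_p$ for the $L_p(\mu)$ norm.

\begin{thm}\label{thm:approx}
Let $K$ be as in \eqref{K}, let $\mu$ be a log-concave measure on $K$, and let $g:K\to[0,\infty)$ be concave. For every integer $r\ge1$ and every $p\ge1$ there is a function
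\[
g_r(x)=\min_{1\le j\le M}\{a_j+\ip{w_j}{s(x)}\},\qquad M\le (mr^p)^{8r},
\]
with $a_j\ge0$ and $r$-sparse $w_j\in\R^m_+$, such that $g_r\le r\|g\|_1$ on $K$ and
\[
\|g-g_r\|_p\le \frac{Cp^4}{\sqrt r}\,\|g\|_1 .
\]
\end{thm}

On the orthant, the $w_j$ can be read as price vectors for the inputs. The theorem then says that any production function is reproduced to relative error $\eps$ by price vectors that each charge for $O(1/\eps^2)$ inputs. Which inputs are charged depends on $x$, and the function itself may depend on all of them.

The main step is Lemma~\ref{lem:main} below. The reduction to that lemma and the counting of pieces are in Section~\ref{app:approx}.

\subsection{Preliminaries}

We use three known facts.

\begin{enumerate}
\item[(F1)] Log-concavity of a distribution is preserved by affine maps, by convolution with a log-concave distribution, and by reweighting with a log-concave function \citep{Prekopa}.

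\item[(F2)] Let $h\ge0$ be concave on a convex set that carries a log-concave distribution $\mu$. Then $t\mapsto\mu(h\ge t)$ is log-concave. The classical bounds for distributions with increasing failure rate \citep[Chapter 2]{BP65} give
\[
\|h\|_q\le q\|h\|_1<\infty\quad(q\ge1),\qquad \mu(h<\delta\|h\|_1)\le\delta\quad(0<\delta<1).
\]

\item[(F3)] Let $U\in\R^k$ be log-concave with mean zero and identity covariance. By \citet[Theorem 1.1 and Corollary 1.3]{KL25},
\[
\pr\big(\big||U|^2-k\big|\ge t\sqrt k\big)\le Ce^{-c\sqrt t}\qquad(t>0).
\]
Integrating this bound gives a universal constant $C_0$ such that
\[
\Big(\E\big|\,|U|^2/k-1\big|^p\Big)^{1/p}\le C_0p^2/\sqrt k\qquad(p\ge1).
\]
\end{enumerate}

\subsection{Smoothing via the entropy prox function}

For the rest of this section we work with the slacks as variables. Let $S$ be a bounded random vector in $\R^m_+$ with a log-concave density, and take norms with respect to its law. Fix $R>0$ and put
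\[
W=\Big\{w\in\R^m_+:\ \sum_iw_i\le R\Big\}.
\]
For $\beta>0$ and a Borel measure $\pi$ on $W$ with $\pi(W)\le1$, define
\[
F_\pi(s)=\int_We^{-\beta\ip ws}\,\pi(dw),\qquad G_\pi(s)=-\frac1\beta\log F_\pi(s).
\]
If $\pi\neq0$, then $F_\pi$ is log-convex by H\"older's inequality, and $F_\pi\le1$ on $\R^m_+$. Hence $G_\pi$ is concave and nonnegative there. For $\pi=0$ we set $G_\pi=\infty$.

Consider a function of the form
\begin{equation}\label{finite}
g(s)=\min_{1\le j\le T}\{a_j+\ip{w_j}s\},\qquad a_j\ge0,\quad w_j\in W .
\end{equation}
Let $\pi_0=T^{-1}\sum_je^{-\beta a_j}\delta_{w_j}$. Then $G_{\pi_0}$ is the entropic smoothing of \citet{Nesterov}, which \citet{MCIS} apply to the LSE. It satisfies
\begin{equation}\label{soft}
g\le G_{\pi_0}\le g+\beta^{-1}\log T .
\end{equation}
We shall replace $\pi_0$ by a measure on sparse vectors, at a cost that does not grow with $\beta$.

\begin{lem}\label{lem:main}
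Let $g$ be as in \eqref{finite}, with $\|g\|_1=1$. Let $k\ge1$ be an integer, let $p\ge1$, and put $\lambda=2C_0p^2/\sqrt k$. Assume that $60\lambda p\le1/2$ and $\beta\ge\max\{2,2\log T\}$. Then there is a measure $\pi$ of mass at most one, carried by the $(k+1)$-sparse vectors of $W$, such that
\[
\|G_\pi-g\|_p\le60\lambda p+\beta^{-1}\log T .
\]
\end{lem}

\subsection{Removing the dense slopes: proof of Lemma~\ref{lem:main}}

The idea is the following. Splitting a dense slope symmetrically in $k$ directions multiplies its exponential by an average of hyperbolic cosines. If the directions are whitened, this factor is nearly constant where the slope is active, by (F3). The factor exceeds one, so we can discard some of the mass of that slope while hardly changing $G_\pi$. We make this precise through a minimization problem.

\paragraph{Step 1: the variational problem.}
Let $D\subset W$ be the set of vectors with at least $k+2$ positive entries. It is relatively open in $W$. Over all measures on $W$ of mass at most one, minimize
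\[
J(\pi)=\|G_\pi-g\|_p+\frac{60\lambda p^2}{p+t(\pi)},\qquad t(\pi)=-\frac1\beta\log\pi(D)\in[0,\infty].
\]
This set of measures is weakly compact. For each $s$, the map $\pi\mapsto F_\pi(s)$ is continuous, so the first term is lower semicontinuous by Fatou's lemma. The second term is a continuous increasing function of $\pi(D)$, and $\pi(D)$ is lower semicontinuous because $D$ is open. Hence a minimizer $\pi$ exists. By \eqref{soft},
\begin{equation}\label{Jbound}
\|G_\pi-g\|_p\le J(\pi_0)\le\beta^{-1}\log T+60\lambda p\le1 .
\end{equation}
It remains to show that $\pi(D)=0$.

Suppose that $\pi(D)>0$. Write $F=F_\pi$, $G=G_\pi$ and $t=t(\pi)<\infty$. By \eqref{Jbound} we have $\|G\|_1\le2$, so (F2) gives
\begin{equation}\label{Gmoment}
\|G+p\|_{2p}\le5p .
\end{equation}

\paragraph{Step 2: cells and directions.}
For $w\in W$ let
\[
\rho_w(s)=e^{-\beta\ip ws}/F(s).
\]
This function is log-concave in $s$, and $\int\rho_w(s)\,\pi(dw)=1$ for every $s$. The \emph{cell} of $w$ is the probability measure $\nu_w$ obtained by reweighting the law of $S$ by $\rho_w$. It has a log-concave density, and in particular a nonsingular covariance matrix.

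Fix $v\in D$. Consider the vectors $z\in\R^m$ that vanish outside the support of $v$ and satisfy
\[
\sum_iz_i=0,\qquad\int\ip zs\,\nu_v(ds)=0 .
\]
They form a space of dimension at least $k$. Choose $z_1,\ldots,z_k$ in this space so that the functions $\ip{z_j}{\cdot}$ are orthonormal in $L_2(\nu_v)$. Put
\[
q(s)=\frac1k\sum_{j=1}^k\ip{z_j}s^2 .
\]
By (F1) and (F3), $\|q-1\|_{L_p(\nu_v)}\le\lambda/2$. Since $S$ is bounded, $\|q-1\|_{L_p(\nu_w)}$ is continuous in $w$. Thus $v$ has a neighborhood in $D$ on which this norm is at most $\lambda$ and $w_i\ge v_i/2$ for all $i$.

Choose a compact set $E\subset D$ with $\pi(E)\ge\pi(D)/2$. Cover it by finitely many of these neighborhoods, and assign each $w\in E$ to the first one that contains it. We obtain Borel maps $w\mapsto z_j(w)$ with finitely many values, and corresponding quadratic forms $q_w$, such that
\begin{equation}\label{shell}
\|q_w-1\|_{L_p(\nu_w)}\le\lambda\qquad(w\in E).
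\end{equation}
For all small $\eta>0$, the vectors $w\pm\eta z_j(w)/\beta$ lie in $D$ for every $w\in E$ and every $j$. Indeed, the entries that move are bounded away from zero, and the sum of the entries is unchanged.

\paragraph{Step 3: the perturbation.}
For such $\eta$ define
\[
\pi_\eta=\pi|_{W\setminus E}+e^{-\eta^2/2}\int_E\frac1{2k}\sum_{j=1}^k\big(\delta_{w+\eta z_j(w)/\beta}+\delta_{w-\eta z_j(w)/\beta}\big)\,\pi(dw).
\]
This is a measure on $W$ of mass at most one. In what follows, all quantities other than $\eta$ are fixed and $\eta\to0$.

We have $\pi_\eta(D)=\pi(D)-(1-e^{-\eta^2/2})\pi(E)$, and hence
\[
t(\pi_\eta)=t+\frac{\eta^2}{2\beta}\,\frac{\pi(E)}{\pi(D)}+O(\eta^4).
\]
So the second term of $J$ decreases by at least
\begin{equation}\label{gain}
\frac{\eta^2}{2\beta}\cdot\frac{30\lambda p^2}{(p+t)^2}+O(\eta^4).
\end{equation}
Next, uniformly on the support of $S$,
\begin{align*}
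\frac{F_{\pi_\eta}(s)}{F(s)}&=1+\int_E\rho_w(s)\Big[\frac{e^{-\eta^2/2}}k\sum_{j=1}^k\cosh\big(\eta\ip{z_j(w)}s\big)-1\Big]\pi(dw)\\
&=1+\frac{\eta^2}2h(s)+O(\eta^4),
\end{align*}
where
\[
h(s)=\int_E\rho_w(s)\big(q_w(s)-1\big)\,\pi(dw).
\]
So the first term of $J$ increases by at most
\begin{equation}\label{cost}
\frac{\eta^2}{2\beta}\|h\|_p+O(\eta^4).
\end{equation}

\paragraph{Step 4: the gain exceeds the cost.}
For each $s$, the measure $\rho_w(s)\pi(dw)$ has mass at most one on $E$. Jensen's inequality, Fubini's theorem and \eqref{shell} give
\begin{equation}\label{hbound}
\|h\|_p^p\le\int_E\E[\rho_w(S)]\,\|q_w-1\|^p_{L_p(\nu_w)}\,\pi(dw)\le\lambda^p\,\E\int_D\rho_w(S)\,\pi(dw).
\end{equation}
Since $\ip ws\ge0$, we have $\rho_w(s)\le1/F(s)$. Therefore
\begin{equation}\label{dense}
\int_D\rho_w(s)\,\pi(dw)\le\min\{1,e^{-\beta(t-G(s))}\}\le\Big(\frac{p+G(s)}{p+t}\Big)^{2p}.
\end{equation}
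The last inequality is clear when $G(s)\ge t$. When $0\le G(s)<t$, it follows from
\[
2p\log\frac{p+t}{p+G(s)}\le2\big(t-G(s)\big)\le\beta\big(t-G(s)\big).
\]
Combining \eqref{hbound}, \eqref{dense} and \eqref{Gmoment}, we get
\[
\|h\|_p\le\lambda\,\frac{\|G+p\|_{2p}^2}{(p+t)^2}\le\frac{25\lambda p^2}{(p+t)^2}.
\]
By \eqref{gain} and \eqref{cost}, $J(\pi_\eta)<J(\pi)$ for small $\eta$. This contradicts minimality. Hence $\pi(D)=0$, and \eqref{Jbound} proves the lemma. \qed

\section{Least Squares with Polynomially Many Samples}\label{sec:risk}

Let $\mathcal M_n$ be the class of minima of at most $\sqrt n$ affine functions that take values in $[0,\log n]$ on $K$. Let $\hat g_n\in\mathcal M_n$ be a measurable choice with
\begin{equation}\label{sieve}
\frac1n\sum_{i=1}^n\big(Y_i-\hat g_n(X_i)\big)^2\le\inf_{\psi\in\mathcal M_n}\frac1n\sum_{i=1}^n\big(Y_i-\psi(X_i)\big)^2+\frac1n .
\end{equation}
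Estimators of this type were analyzed for fixed $d$ by \citet{BGS15} and \citet{HW16}. The following result is proved in Section~\ref{app:risk}.

\begin{thm}\label{thm:risk}
Consider the model \eqref{model}--\eqref{K}, and let $P$ be the law of $X_1$. Assume that
\begin{enumerate}
\item[(i)] $P\le\Lambda\mu$ for some $\Lambda\ge1$ and some log-concave measure $\mu$ on $K$;
\item[(ii)] $g:K\to[0,\infty)$ is concave and $\int g\,d\mu\le1$;
\item[(iii)] $n\ge3$ and $\log n\ge32\log(e\Lambda)\log(m\log n)$.
\end{enumerate}
Then
\[
\E\int(\hat g_n-g)^2\,dP\le C(1+\sigma)\log^9(e\Lambda)\,\frac{\log(m\log n)}{\log n}.
\]
The same bound holds for $\E\big[n^{-1}\sum_i(\hat g_n(X_i)-g(X_i))^2\big]$.

In particular, if $P=\mu$, $\sigma\le1$ and $0<\eps\le1/2$, then both risks are at most $\eps^2$ whenever $n\ge(m/\eps)^{C/\eps^2}$.
\end{thm}

\begin{rem}
The estimator uses only the data and $K$. The support of $\mu$ may be any convex subset of $K$ with nonempty interior, however complicated, and no condition is placed on the covariance of $\mu$. Assumption (ii) fixes the scale. For a convex function with values in a known interval, the error is thus measured relative to the length of that interval.
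\end{rem}

\begin{rem}
A smooth estimator is obtained as in \citet{MCIS}. Write $\hat g_n=\min_{j\le M}\ell_j$ and take $\beta=\log^2n$. The function $-\beta^{-1}\log(M^{-1}\sum_je^{-\beta\ell_j})$ is concave, infinitely differentiable, and uniformly within $1/(2\log n)$ of $\hat g_n$. It therefore satisfies Theorem~\ref{thm:risk} as well.
\end{rem}

\begin{rem}
Problem \eqref{sieve} is not a convex program, and the proof of Lemma~\ref{lem:main} does not yield an efficient algorithm. We do not know whether the guarantee of Theorem~\ref{thm:risk} can be attained in polynomial time.
\end{rem}

\section{How Many Samples Are Necessary}\label{sec:lower}

Some assumption on the design is needed. Every function from $\{0,1\}^d$ to $[0,1]$ extends to a concave function from the cube to $[0,1]$, so the uniform design on the vertices requires a sample of order $2^d$. The next result shows that the simplest log-concave design already forces the degree of the polynomial to grow with the accuracy. Both propositions of this section are proved in Section~\ref{app:lower}.

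\begin{prop}\label{prop:lower}
Let $K=\R^d_+$, let $P$ be uniform on $[0,1]^d$, and let the errors be $N(0,\sigma^2)$ and independent of the covariates, with $\sigma\ge0$. Let $1\le k\le d$ be an integer with $8n\le(d/(2ek))^k$. Then every estimator $\hat g$ satisfies
\[
\sup_g\ \E\int(\hat g-g)^2\,dP\ge c/k^2,
\]
where the supremum is over concave functions $g:K\to[0,1]$.
\end{prop}

Here $m=d$. If $k\le\sqrt m/(2e)$, then the hypothesis holds whenever $8n\le m^{k/2}$. Taking $k$ to be a small multiple of $1/\eps$ shows that $m^{c/\eps}$ observations are necessary when $\eps\le c$ and $m\ge\eps^{-2}$. We have not closed the gap between this exponent and the exponent $1/\eps^2$ of Theorem~\ref{thm:risk}. The two bounds do determine when estimation is possible.

\begin{cor}\label{cor:threshold}
Let $R(n,m)$ be the supremum, over polyhedra \eqref{K}, of the minimax squared $L_2(P)$ risk. The minimax risk is taken over log-concave measures $P$ on $K$ and concave functions $g:K\to[0,1]$, with independent $N(0,1)$ errors. Along any sequence with $m\to\infty$,
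\[
R(n,m)\to0\quad\text{if and only if}\quad\frac{\log n}{\log m}\to\infty .
\]
\end{cor}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:risk}. If $n\le m^A$ along a subsequence, Proposition~\ref{prop:lower} with $k=\lceil2A\rceil+2$ bounds the risk away from zero along it.
\end{proof}

Restricting the number of pieces matters. Bounds on the range or on the subgradients do not prevent overfitting in this regime.

\begin{prop}\label{prop:lse}
Let the $X_i$ be uniform on $[0,1]^d$, and let the $Y_i$ be independent $N(0,1)$ variables, independent of the $X_i$, so that the regression function is zero. Let $\hat\phi$ be an LSE over a class that contains every convex function from the cube to $[0,1]$ with Euclidean Lipschitz constant at most $2/\sqrt d$. If $C\le n\le e^{cd}$, then $n^{-1}\sum_i\hat\phi(X_i)^2\ge c$ with probability at least $1/2$.
\end{prop}

This covers the usual convex LSE, the $[0,1]$-valued LSE, and the Lipschitz LSE of \citet{MCIS} with any bound $L\ge2/\sqrt d$.

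\section{Variants: Convex Sets and General Constraints}\label{sec:var}

Polytopes in the cube can be far, in Hausdorff distance, from every outer description by sparse inequalities \citep{DMW15}. Approximation in measure, with a small margin, behaves differently.

\begin{cor}\label{cor:sets}
Let $\mu$ be a log-concave measure on the polyhedron \eqref{K}, and let $A\subset K$ be nonempty and convex. Let $0<\eps<1$ and $p\ge1$, and put $A_\eps=(1-\eps)A+\eps K$ and $r=\lceil Cp^8/\eps^2\rceil$. There is a polyhedron $Q$ such that
\[
\mu(A\setminus Q)+\mu(Q\setminus A_\eps)\le e^{-p}.
\]
It is defined by at most $(mr^p)^{8r}$ inequalities $\ip w{s(x)}\ge b$, each with an $r$-sparse $w\ge0$.
\end{cor}

\begin{proof}
For $x\in K$ let $g(x)=\sup\{t\in[0,1]:x\in tA+(1-t)K\}$. This function is concave, equals one on $A$, and is at most $1-\eps$ outside $A_\eps$. Take $Q=\{g_r\ge1-\eps/2\}$. The two exceptional sets are disjoint, and $|g-g_r|\ge\eps/2$ at their points in $K$. By Markov's inequality and Theorem~\ref{thm:approx}, their total measure is at most $(2Cp^4/(\eps\sqrt r))^p$. This is at most $e^{-p}$ when the constant in the definition of $r$ is large.
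\end{proof}

Because the error in Theorem~\ref{thm:approx} does not depend on $m$, the constraints need not be linear. We obtain a statement of Helly type.

\begin{cor}\label{cor:helly}
Let $K_1,\ldots,K_N\subset\R^d$ be closed convex sets. Let $\mu$ be a log-concave measure on their intersection, and let $g\ge0$ be concave on the intersection. For every integer $r\ge1$, the function $g$ is within $C\|g\|_1/\sqrt r$ in $L_2(\mu)$ of a finite minimum of affine functions, each of which is nonnegative on the intersection of some $r$ or fewer of the sets $K_i$.
\end{cor}

\begin{proof}
As in Step 1 of Section~\ref{app:approx}, we may assume that $g$ is a finite minimum of affine functions that are nonnegative on $\bigcap_iK_i$. The intersection has an interior point. Hence each of these functions is a sum of $N$ affine functions, the $i$th of which is nonnegative on $K_i$ \citep[Corollary 16.4.1]{Rock}. Apply Theorem~\ref{thm:approx} with all these summands as the slacks, repeating some of them if needed to have $m\ge\max\{d,2\}$.
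\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

We may assume that $\|g\|_1=1$, since the case $\|g\|_1=0$ is trivial. Put $k=r-1$ and, if $k\ge1$, let $\lambda=2C_0p^2/\sqrt k$. If $r=1$ or $60\lambda p>1/2$, take $g_r=0$. Then (F2) gives $\|g\|_p\le p\le Cp^4/\sqrt r$. From now on assume that $k\ge1$ and $60\lambda p\le1/2$.

\paragraph{Step 1: finitely many pieces.}
Take supporting affine majorants of $g$ at a dense sequence of interior points of $K$. The minimum of the first $T$ of them decreases to $g$ on the interior of $K$. By dominated convergence it also converges in $L_p(\mu)$. Each majorant is nonnegative on $K$, so by the affine form of Farkas' lemma it equals $a+\ip w{s(x)}$ with $a\ge0$ and $w\ge0$. Thus, at an arbitrarily small cost in $L_p(\mu)$, we may regard $g$ as a function of $S=s(X)$, $X\sim\mu$, of the form \eqref{finite} for some $T$ and $R$.

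\paragraph{Step 2: regularizing the slacks.}
The vector $S$ is log-concave, but it may be unbounded or degenerate. Condition it on the box $[0,1/\eta]^m$ and add an independent vector that is uniform on $[0,\eta]^m$. By (F1), the resulting vector $S_\eta$ is bounded and has a log-concave density on $\R^m_+$. It can be coupled with $S$ so that $\E|S_\eta-S|_\infty^p\to0$ as $\eta\to0$.

Every function of the form \eqref{finite} with slopes in $W$ is $R$-Lipschitz for $|\cdot|_\infty$. Replacing $S$ by $S_\eta$ therefore changes $\|g\|_1$, and the $L_p$ distance between any two such functions, by amounts that tend to zero uniformly. It is thus enough to work under the assumptions of Lemma~\ref{lem:main}, provided that the approximant has slopes in $W$.

\paragraph{Step 3: undoing the smoothing.}
Let $\pi$ be given by Lemma~\ref{lem:main}. Round each entry of each slope down to a multiple of $\gamma>0$, and let $\pi'$ be the image of $\pi$. The rounded slopes are $r$-sparse and lie in $W$. Their number is at most some $T'$ that does not depend on $\beta$. Write $\pi'=\sum_je^{-\beta a_j'}\delta_{w_j'}$, where $a_j'\ge0$, and let $\tilde g(s)=\min_j\{a_j'+\ip{w_j'}s\}$. Then
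\[
|G_\pi(s)-\tilde g(s)|\le\gamma\sum_is_i+\beta^{-1}\log T'.
\]
Choose $\gamma$ small and then $\beta$ large. Allowing for the errors of Steps 1 and 2, we obtain, for the original $g$ and $\mu$,
\begin{equation}\label{tilde}
\|g-\tilde g\|_p\le61\lambda p\le\min\{1,Cp^3/\sqrt r\}.
\end{equation}

\paragraph{Step 4: counting the pieces.}
Discard slacks that vanish identically, and rescale the others so that $\E S_i=1$. By \eqref{tilde}, $\|\tilde g\|_1\le2$. Since $(u-r)_+\le u^2/r$ for $u\ge0$, fact (F2) gives
\[
\|\tilde g-\min\{\tilde g,r\}\|_p\le\|\tilde g\|_{2p}^2/r\le16p^2/r .
\]
Let $\delta=r^{-2p}/(2m)$. By (F2) and Markov's inequality, $S$ lies in the box $[\delta,1/\delta]^m$ except with probability at most $2m\delta=r^{-2p}$.

In each piece of $\min\{\tilde g,r\}$, cap the intercept at $r$ and each weight at $r/\delta$. This does not change the minimum on the box, because an affected piece is at least $r$ there both before and after. Then round the intercepts down to multiples of $1/r$ and the weights down to multiples of $\delta/r^2$. By sparsity, each piece changes by at most $2/r$ on the box. Call the resulting minimum $g_r$. It retains the constant piece $r$, so $0\le g_r\le r$ on $K$. Hence
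\[
\|g_r-\min\{\tilde g,r\}\|_p\le2/r+r\cdot r^{-2}=3/r .
\]
Together with \eqref{tilde}, these estimates prove the error bound. Since $m\ge2$, the number of distinct pieces is at most
\[
(r^2+1)\big[m(r^3\delta^{-2}+1)\big]^r\le\big(20m^3r^{4p+3}\big)^r\le(mr^p)^{8r}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:risk}}\label{app:risk}

Put
\[
p=2\log(e\Lambda),\qquad b=\log n,\qquad r=\Big\lfloor\frac{\log n}{16p\log(m\log n)}\Big\rfloor .
\]
By (iii), $1\le r\le b$, $p\le b$ and $d\le m\le n^{1/32}$. Also
\[
(mr^p)^{8r}\le(m\log n)^{8pr}\le\sqrt n,
\]
so the function $g_r$ of Theorem~\ref{thm:approx} belongs to $\mathcal M_n$. By (i), every function $f$ satisfies
\[
\|f\|_{L_2(P)}\le\|f\|_{L_p(P)}\le\Lambda^{1/p}\|f\|_p\le\sqrt e\,\|f\|_p .
\]
Hence $\|g\|_{L_2(P)}\le\sqrt e\,b$ by (F2), and
\begin{equation}\label{bias}
\|g-g_r\|^2_{L_2(P)}\le\frac{Cp^8}r\le Cp^9\,\frac{\log(m\log n)}{\log n}.
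\end{equation}

For $\psi\in\mathcal M_n$ let $f_\psi(x,y)=\psi(x)^2-2y\psi(x)$, and define
\[
Z=\sup_{\psi\in\mathcal M_n}\Big|\frac1n\sum_{i=1}^nf_\psi(X_i,Y_i)-\E f_\psi(X_1,Y_1)\Big|.
\]
We have $\E f_\psi(X_1,Y_1)=\|\psi-g\|^2_{L_2(P)}-\|g\|^2_{L_2(P)}$. So \eqref{sieve} gives
\begin{equation}\label{basic}
\|\hat g_n-g\|^2_{L_2(P)}\le\|g_r-g\|^2_{L_2(P)}+2Z+1/n .
\end{equation}

The subgraph of a member of $\mathcal M_n$ is an intersection of at most $\sqrt n$ halfspaces in $\R^{d+1}$. These sets have VC dimension $V\le Cd\sqrt n\log n$ \citep[Lemma 3.2.3]{BEHW}. By \citet[Theorem 2.6.7]{VW}, for $0<u<1$ the class $\mathcal M_n$ can be covered by $(C/u)^{CV}$ balls of radius $ub$ in $L_2$ of any probability measure on $K$. Moreover,
\[
|f_\psi-f_{\psi'}|\le2(b+|y|)\,|\psi-\psi'| .
\]
After reweighting the measure by $(b+|y|)^2$, the same covering bound therefore holds for $\{f_\psi\}$ relative to the envelope $2b(b+|y|)$. The maximal inequality of \citet[Theorem 2.14.1]{VW} yields
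\[
\E Z\le Cb(b+\sigma)\sqrt{V/n}\le C(1+\sigma)\,n^{-15/64}\log^{5/2}n\le\frac{C(1+\sigma)}{\log n}.
\]
Combining this with \eqref{bias} and \eqref{basic} proves the first bound.

For the loss at the design points, apply the same maximal inequality with $g(X_i)$ in place of $Y_i$. It shows that the two expected losses differ by at most $C/\log n$. The last assertion follows because $\log(m\log n)/\log n$ is at most a small multiple of $\eps^2$ once $\log n\ge C\eps^{-2}\log(m/\eps)$. \qed

\subsection{Proofs of Propositions~\ref{prop:lower} and~\ref{prop:lse}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Order the $k$-element subsets $I$ of $\{1,\ldots,d\}$, and let $\xi_I$ be independent standard exponential variables. Put $a=3k+4$ and $\eta=1/(2a)$, and define
\[
\ell_I(x)=\frac12-\frac d{2k^2}\sum_{i\in I}x_i+\eta\min\{\xi_I,a\},\qquad f_\xi=\max\Big\{0,\max_I\ell_I\Big\}.
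\]
The function $g_\xi=1-f_\xi$ is concave and maps $K$ into $[0,1]$. We bound the Bayes risk $\mathcal R$ under this prior, evaluating the loss at an independent point $X_0\sim P$.

If $\ell_I(x)\ge0$, then $x$ lies in $B_I=\{x:\sum_{i\in I}x_i\le2k^2/d\}$. We have
\[
P(B_I)\le\frac{(2k^2/d)^k}{k!}\le\Big(\frac{2ek}d\Big)^k\le\frac1{8n},\qquad\sum_IP(B_I)\le(2e^2)^k\le e^{3k}.
\]
A binomial variable with integer mean $k$ has median $k$. So, with probability at least $1/2$, at least $k$ coordinates of $X_0$ are at most $k/d$. In that case $\ell_I(X_0)=f_\xi(X_0)$ for some $I$.

Let $\Omega_I$ be the event that $I$ is the first index with $\ell_I(X_0)=f_\xi(X_0)$, that $\xi_I\le a-1$, and that none of $X_1,\ldots,X_n$ lies in $B_I$. These events are disjoint, and
\[
\sum_I\pr(\Omega_I)\ge\frac12-e^{3k}e^{-(a-1)}-\frac18\ge\frac14 .
\]
On $\Omega_I$, increase $\xi_I$ by one and keep all other variables fixed. The data do not change, $f_\xi(X_0)$ increases by $\eta$, and the prior density is multiplied by $e^{-1}$. After the shift, $I$ is the unique maximizing index at $X_0$, so the shifted events are also disjoint. Since $u^2+(u+\eta)^2\ge\eta^2/2$ for all real $u$,
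\[
2\mathcal R\ge e^{-1}\,\frac{\eta^2}2\sum_I\pr(\Omega_I)\ge\frac{\eta^2}{8e}\ge\frac c{k^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lse}]
Let $x_0$ be the center of the cube and let $V_i=X_i-x_0$. By Hoeffding's inequality, with probability at least $3/4$ we have $|V_i|^2\ge d/16$ and $\ip{V_i}{V_j}\le d/32$ for all $i\ne j$. On this event consider
\[
\ell_i(x)=\frac4d\Big(\ip{V_i}{x-x_0}-\frac d{32}\Big).
\]
This function is at most one on the cube and has Lipschitz constant at most $2/\sqrt d$. Also $\ell_i(X_i)\ge1/8$, and $\ell_i(X_j)\le0$ for $j\neq i$. The functions $\max\{0,\max_it_i\ell_i\}$ with $t_i\in[0,1]$ therefore belong to the class, and they produce every vector of fitted values in $[0,1/8]^n$.

Compare the fitted vector $\hat\theta$ of the LSE with $\theta_i=\frac18\mathbf 1\{Y_i\ge1/8\}$. We get
\[
2|Y|\,|\hat\theta|\ge2\ip Y{\hat\theta}-|\hat\theta|^2\ge2\ip Y\theta-|\theta|^2\ge\frac1{64}\,\#\{i:Y_i\ge1/8\}.
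\]
For $n\ge C$, with probability at least $3/4$ the count is at least $n/4$ and $|Y|\le2\sqrt n$. On both events, $|\hat\theta|^2\ge cn$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Bal\'azs et~al.(2015)]{BGS15} Bal\'azs, G., Gy\"orgy, A. and Szepesv\'ari, C. (2015). Near-optimal max-affine estimators for convex regression. \emph{AISTATS}.

\bibitem[Barlow and Proschan(1965)]{BP65} Barlow, R.~E. and Proschan, F. (1965). \emph{Mathematical Theory of Reliability}. Wiley.

\bibitem[Blumer et~al.(1989)]{BEHW} Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36.

\bibitem[De et~al.(2024)]{DNOS} De, A., Nadimpalli, S., O'Donnell, R. and Servedio, R. (2024). Sparsifying suprema of Gaussian processes. Preprint.

\bibitem[Dey et~al.(2015)]{DMW15} Dey, S., Molinaro, M. and Wang, Q. (2015). Approximating polyhedra with sparse inequalities. \emph{Math. Program.} 154.

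\bibitem[Eldan(2013)]{Eldan} Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23.

\bibitem[Feldman and Vondr\'ak(2016)]{FV16} Feldman, V. and Vondr\'ak, J. (2016). Optimal bounds on approximation of submodular and XOS functions by juntas. \emph{SIAM J. Comput.} 45.

\bibitem[Ferreira Pinto et~al.(2025)]{FMMN25} Ferreira Pinto Jr., R., Marcussen, C., Mossel, E. and Nadimpalli, S. (2025). Learning and testing convex functions. Preprint.

\bibitem[Gao and Wellner(2017)]{GW17} Gao, F. and Wellner, J.~A. (2017). Entropy of convex functions on $\R^d$. \emph{Constr. Approx.} 46.

\bibitem[Ghosh et~al.(2022)]{GPGR22} Ghosh, A., Pananjady, A., Guntuboyina, A. and Ramchandran, K. (2022). Max-affine regression: parameter estimation for Gaussian designs. \emph{IEEE Trans. Inform. Theory} 68.

\bibitem[Guntuboyina and Sen(2013)]{GS13} Guntuboyina, A. and Sen, B. (2013). Covering numbers for convex functions. \emph{IEEE Trans. Inform. Theory} 59.

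\bibitem[Han and Wellner(2016)]{HW16} Han, Q. and Wellner, J.~A. (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.

\bibitem[Hinrichs et~al.(2011)]{HNW11} Hinrichs, A., Novak, E. and Wo\'zniakowski, H. (2011). The curse of dimensionality for the class of monotone functions and for the class of convex functions. \emph{J. Approx. Theory} 163. arXiv:1011.3680.

\bibitem[Klartag and Lehec(2025)]{KL25} Klartag, B. and Lehec, J. (2025). Thin-shell bounds via parallel coupling. arXiv:2507.15495, version of February 2026.

\bibitem[Kunsch(2017)]{Kunsch} Kunsch, R.~J. (2017). High-dimensional function approximation: breaking the curse with Monte Carlo methods. arXiv:1704.08213.

\bibitem[Kur et~al.(2024)]{KGGS} Kur, G., Gao, F., Guntuboyina, A. and Sen, B. (2024). Convex regression in multidimensions: suboptimality of least squares estimators. \emph{Ann. Statist.} 52. arXiv:2006.02044.

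\bibitem[Kur and Putterman(2022)]{KP22} Kur, G. and Putterman, E. (2022). An efficient minimax optimal estimator for multivariate convex regression. \emph{COLT}. arXiv:2205.03368.

\bibitem[Lovett and Meka(2015)]{LM15} Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.} 44.

\bibitem[Mazumder et~al.(2015)]{MCIS} Mazumder, R., Choudhury, A., Iyengar, G. and Sen, B. (2015). A computational framework for multivariate convex regression and its variants. arXiv:1509.08165.

\bibitem[Nadimpalli(2026)]{Nad26} Nadimpalli, S. (2026). Optimal sparsification of Gaussian processes. arXiv:2606.19763.

\bibitem[Nesterov(2005)]{Nesterov} Nesterov, Y. (2005). Smooth minimization of non-smooth functions. \emph{Math. Program.} 103.

\bibitem[Pisier(1981)]{Pisier} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}.

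\bibitem[Pr\'ekopa(1973)]{Prekopa} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34.

\bibitem[Rockafellar(1970)]{Rock} Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[van der Vaart and Wellner(1996)]{VW} van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Xu et~al.(2016)]{XCL16} Xu, M., Chen, M. and Lafferty, J. (2016). Faithful variable screening for high-dimensional convex regression. \emph{Ann. Statist.} 44.

\end{thebibliography}
\end{document}
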